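# Monotone finite minmax games have a common nonsmooth term

Claude

*Autonomous unpublished manuscript*

**Abstract** We study noncooperative games in which every player minimizes a private maximum of finitely many continuous functions, whose gradients in that player's variables are Lipschitz continuous on an open convex set. We show that such a game is monotone, up to a proximal term, if and only if every objective is the sum of one convex finite max function, shared by all players, and of a private function with a Lipschitz partial gradient. With $n$ variables, $m$ combinations of pieces and Lipschitz constant $L$, the new Lipschitz constants are $O(nL\log 2m)$. Some two-player games require a constant of order $L\log m/\log\log m$. The main tool is a decomposition of monotone maps with finitely many Lipschitz branches, which extends the Saks–Yu theorem on monotone maps with finitely many values.

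**Keywords** Nash equilibrium problem · Minmax objective · Monotone map · Cyclic monotonicity · Lipschitz decomposition

## 1 Introduction

Adding the same convex function to all the objectives of a monotone game gives another monotone game, whether or not the function is differentiable. This observation underlies a useful class of nonsmooth games. Briceño-Arias and Combettes [9] solve such games by operator splitting. Facchinei, Pang and Scutari [13] take the common term to be a maximum. They either assign it to one additional player or smooth it, and in this way they reach the distributed methods of [21]. In [13] the common term is a simplifying hypothesis, and games in which every player has a different max term are singled out as a much harder class.

In this paper we ask how much the hypothesis really excludes: *is there a monotone finite minmax game that cannot be rewritten with a common nonsmooth term?* When the pieces have Lipschitz partial gradients, the answer is no. If the game is monotone, or becomes so after a proximal regularization, then a single maximum of smooth convex functions can be subtracted from all the objectives so that the remaining partial gradients are Lipschitz. The converse also holds. No nondegeneracy is required of the sets where pieces meet.

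The rewriting enlarges the Lipschitz constant by a factor of at most $O(n\log 2m)$, where $n$ is the number of variables and $m$ is the number of ways to choose one piece for each player. The logarithm matters, because $m$ is typically exponential in the number of players. We also show that, already for $n=2$, the factor can be of order $\log m/\log\log m$.

Behind these statements is a result on maps. A monotone map with $m$ Lipschitz branches on an open convex set is a Lipschitz map plus a selection of the subdifferential of a maximum of $m$ smooth convex functions. The closest earlier result that we know comes from mechanism design. Saks and Yu [20] proved that a monotone map with finitely many *values* on a convex set is cyclically monotone; see also [4,5]. On open sets this is the case of constant branches in our theorem. With nonconstant branches the map has a nonzero curl, and one needs a Lipschitz map with the same curl. A bound on the curl does not suffice for this [16,17], so the number of branches has to enter the construction.

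Other known decompositions do not give this conclusion. The Asplund decomposition [6,8] removes a subdifferential from a monotone operator, but does not assert any regularity of the remainder. Bemporad and Tatarenko [7] recently described monotone games made of a common convex term, possibly a finite maximum, and an affine skew part. They show that this form covers all quadratic monotone games, but not all monotone games.

Section 2 describes the games and gives two examples. Section 3 states the main results and relates them to the pulled-out game of [13]. The decomposition is constructed in Sect. 4, and the lower bound is proved in Sect. 5.

## 2 Problem description and preliminaries

Let $\mathcal G$ be a game with $N$ players. Player $i$ controls $x^i\in\mathbb R^{n_i}$ and, given the rivals' variables $x^{-i}$, solves

$$
\underset{x^i\in X_i}{\text{minimize}}\quad \theta_i(x^i,x^{-i})\triangleq\max_{1\le j\le m_i} g_{ij}(x^i,x^{-i}). \tag{1}
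$$

Here $X_i$ is a nonempty closed convex subset of an open convex set $\Omega_i\subseteq\mathbb R^{n_i}$. Any smooth summand of the objective is included in the pieces $g_{ij}$. We write

$$
X\triangleq\prod_i X_i,\qquad \Omega\triangleq\prod_i\Omega_i,\qquad n\triangleq\sum_i n_i,\qquad m\triangleq\prod_i m_i .
$$

Unless indicated otherwise, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The Jacobian of a map $H$ is $JH$.

**Assumption 1** Each $g_{ij}$ is continuous on $\Omega$ and differentiable in $x^i$. Each of the $m$ maps

$$
x\mapsto\big(\nabla_{x^i}g_{ij_i}(x)\big)_{i=1}^N,\qquad 1\le j_i\le m_i, \tag{2}
$$

is $L$-Lipschitz on $\Omega$. □

The function $\theta_i(\bullet,x^{-i})$ is then locally Lipschitz. It is differentiable exactly where all pieces attaining the maximum have the same partial gradient. By the theorems of Rademacher and Fubini, the pseudo-gradient

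$$
\Theta(x)\triangleq\big(\nabla_{x^i}\theta_i(x)\big)_{i=1}^N
$$

is defined on a Borel set of full measure in $\Omega$. At each point of this set it agrees with one of the maps (2).

As in [13], a map $H$ is called $\sigma$-monotone on a set $D$, for a real number $\sigma$ of either sign, if

$$
(H(x)-H(y))^T(x-y)\ge\sigma\|x-y\|^2\qquad\forall x,y\in D .
$$

**Definition 1** The game $\mathcal G$ is *$\sigma$-monotone* if $\Theta$ is $\sigma$-monotone on some set of full measure in $\Omega$. It is *monotone* if this holds with $\sigma=0$. □

This is a weak requirement. It holds as soon as some selection of the product of the players' partial subdifferentials is $\sigma$-monotone on $\Omega$. Adding $\frac\rho2\|x^i-z^i\|^2$ to each objective raises $\sigma$ by $\rho$. Thus the games that are $\sigma$-monotone for some $\sigma$ are those that a proximal regularization makes monotone.

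**Definition 2** A convex function $\phi:\Omega\to\mathbb R$ is a *common term* of $\mathcal G$, with constant $\Lambda$, if each $f_i\triangleq\theta_i-\phi$ is differentiable in $x^i$ and the map $F\triangleq(\nabla_{x^i}f_i)_{i=1}^N$ is $\Lambda$-Lipschitz on $\Omega$. □

Unlike [13], we do not ask that $f_i$ be differentiable in the rivals' variables. Those derivatives play no role in the equilibrium conditions, and they cannot be expected to exist. For instance, if $\theta_1=|x_2|$ and $\theta_2=0$, then $\Theta=0$, but $f_1-f_2=|x_2|$ for every $\phi$.

### 2.1 Two games with private max terms

**Example 1** Let $\theta_1=|x_1-x_2|$ and $\theta_2=c\,|x_1-x_2|$ on $\mathbb R^2$, with $c>0$ and $c\ne1$. Choose $d$ with $d_2<d_1<c\,d_2$. For $t>0$,

$$
(\Theta(td)-\Theta(-td))^T(2td)=4t\,(d_1-c\,d_2).
$$

This is negative and of first order in $t$, so the game is not $\sigma$-monotone for any $\sigma$. The two players disagree on the size of a kink that both can cross, and no proximal term repairs this. □

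**Example 2** On $(-1,1)^2$ let

$$
\theta_1=|x_1-x_2|+e^{x_2}|x_1|,\qquad \theta_2=|\sinh(x_1-x_2)|+e^{x_1}|x_2| .
$$

The two objectives have different kinks. Nevertheless, for large $\kappa$,

$$
\phi=|x_1-x_2|+e^{x_2}|x_1|+e^{x_1}|x_2|+\kappa\|x\|^2
$$

is a common term, because $|\sinh t|-|t|$ is twice continuously differentiable. □

In Example 2 the kinks can be treated one at a time. Under Assumption 1 alone this is not possible. Kinks may be tangent to each other, merge, or fade out along arbitrary closed sets.

## 3 The common-term version of the game $\mathcal G$

Throughout the paper,

$$
K\triangleq C_0\,nL\log(2m),
$$

where $C_0$ is an absolute constant determined in Sect. 4.

**Theorem 1** *Under Assumption 1 the following statements are equivalent:*

(a) *$\mathcal G$ is $\sigma$-monotone for some $\sigma\in\mathbb R$;*

(b) *$\mathcal G$ has a common term;*

(c) *$\mathcal G$ has a common term with constant $K$ of the form $\phi=\max_{1\le k\le m}h_k$, where each $h_k:\mathbb R^n\to\mathbb R$ is convex and has a $K$-Lipschitz gradient.*

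We derive this from the next theorem, which is proved in Sect. 4 and does not involve players.

**Theorem 2** *Let $\Omega\subseteq\mathbb R^n$ be any nonempty open convex set and let $G_1,\dots,G_m:\Omega\to\mathbb R^n$ be $L$-Lipschitz. Suppose that $G:\Omega\to\mathbb R^n$ is $\sigma$-monotone for some $\sigma\in\mathbb R$ and that*

$$
G(x)\in\{G_1(x),\dots,G_m(x)\}\qquad\forall x\in\Omega .
$$

*Then there are a $K$-Lipschitz map $F:\Omega\to\mathbb R^n$ and convex functions $h_1,\dots,h_m$ on $\mathbb R^n$, with $K$-Lipschitz gradients, such that $\phi\triangleq\max_k h_k$ satisfies*

$$
G(x)\in F(x)+\partial\phi(x)\qquad\forall x\in\Omega .
$$

The constant $K$ does not depend on $\sigma$, on $\Omega$, or on the size of the jumps of $G$. For $L=0$ the map $F$ is constant and the $h_k$ are affine, which is the theorem of Saks and Yu [20] on open sets.

*Proof of Theorem 1* Clearly (c) implies (b). If (b) holds with constant $\Lambda$, then $\Theta=F+\nabla\phi$ wherever $\phi$ is differentiable. Hence (a) holds with $\sigma=-\Lambda$.

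Assume (a), and let $D$ be a set of full measure on which $\Theta$ is $\sigma$-monotone. Put $G\triangleq\Theta$ on $D$. For $x\in\Omega\setminus D$, choose a sequence in $D$ converging to $x$ along which $\Theta$ agrees with one fixed map (2), and let $G(x)$ be the value of that map at $x$. Passing to the limit shows that $G$ is $\sigma$-monotone on $\Omega$. Theorem 2 gives $F=(F_i)_{i=1}^N$ and $\phi$ with $\Theta=F+\nabla\phi$ almost everywhere.

The function $f_i\triangleq\theta_i-\phi$ is continuous, and it is locally Lipschitz in $x^i$. For almost every $x^{-i}$, the gradient of $f_i(\bullet,x^{-i})$ agrees almost everywhere with the continuous map $F_i(\bullet,x^{-i})$. For these $x^{-i}$ and all $a,b\in\Omega_i$,

$$
f_i(b,x^{-i})-f_i(a,x^{-i})=\int_0^1F_i(a+t(b-a),x^{-i})^T(b-a)\,dt .
$$

By continuity the identity holds for every $x^{-i}$. Thus $\nabla_{x^i}f_i=F_i$ everywhere, and (c) follows. □

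For private max terms, the pulled-out game in [13, Remark 1] has $N$ additional players. In a monotone game, Theorem 1 allows the construction with a single additional player instead. Take $f_i$ and $h_k$ from (c), a point $z\in\mathbb R^n$ and a number $\rho>K$. Let $\widehat{\mathcal G}(z)$ be the game with the $N+1$ problems

$$
\underset{x^i\in X_i}{\text{minimize}}\ \Big[f_i(x)+\sum_{k=1}^m y_kh_k(x)+\frac\rho2\|x^i-z^i\|^2\Big],\qquad
\underset{y\in\Delta}{\text{maximize}}\ \sum_{k=1}^m y_kh_k(x),
$$

where $\Delta$ is the unit simplex of $\mathbb R^m$. We write $\mathcal N_X$ for the normal cone map of $X$.

**Proposition 1** *Suppose that Assumption 1 holds and that $\mathcal G$ is $\sigma$-monotone with $\sigma\ge0$.*

(a) *The multifunction $\mathcal T\triangleq F+\partial\phi$ is the same for all common terms $\phi$. Every point of*

$$
X^*\triangleq\{x\in X:\ 0\in\mathcal T(x)+\mathcal N_X(x)\}
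$$

*is a Nash equilibrium of $\mathcal G$.*

(b) *The game $\widehat{\mathcal G}(z)$ has a continuous monotone pseudo-gradient on $X\times\Delta$. It has Nash equilibria, and they all have the same $x$-component $P(z)$.*

(c) *If $X^*\ne\emptyset$, which is the case when $X$ is bounded or $\sigma>0$, then the iteration $x^{\nu+1}=P(x^\nu)$ converges to a point of $X^*$.*

*Proof* (a) For two common terms we have $\nabla(\phi-\tilde\phi)=\tilde F-F$ almost everywhere. Hence $\phi-\tilde\phi$ is $C^1$ and $F+\partial\phi=\tilde F+\partial\tilde\phi$.

The set $\partial\phi(x)$ is the convex hull of the limits of gradients taken along any set of full measure [11, Theorem 2.5.1]. Therefore $\mathcal T$ is $\sigma$-monotone.

Let $x\in X^*$ and choose $w\in\mathcal T(x)$ with $-w\in\mathcal N_X(x)$. Let $x+d\in X$ be a deviation of player $i$ alone. For almost every $t\in(0,1)$, the derivative of the Lipschitz function $t\mapsto\theta_i(x+td)$ is $d^Tw_t$ with $w_t\in\mathcal T(x+td)$. Since $d^Tw_t\ge d^Tw\ge0$, we get $\theta_i(x+d)\ge\theta_i(x)$.

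(b) The pseudo-gradient is the sum of the monotone map $(F(x)+\rho(x-z),0)$ and the saddle map of the convex-concave function $\sum_ky_kh_k(x)$. In particular every player's problem is convex. The last player is optimal exactly when $y$ is supported on the active indices. Hence the $x$-components of the equilibria are the solutions of

$$
\rho(z-x)\in\mathcal T(x)+\mathcal N_X(x). \tag{3}
$$

These are the fixed points of

$$
x\mapsto\operatorname*{argmin}_{u\in X}\Big[\phi(u)+\frac\rho2\|u-z+F(x)/\rho\|^2\Big].
$$

This map is a contraction of $X$ with constant $K/\rho$, so (3) has exactly one solution.

(c) Since (3) is solvable for every $z$, Minty's theorem shows that $\mathcal T+\mathcal N_X$ is maximal monotone. It has a zero if its domain is bounded or if it is strongly monotone [19, Chapter 12]. The map $P$ is its resolvent, so convergence follows from the proximal point theorem [18]. □

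*Remark 1* Proposition 1 is a structural statement. The construction of $\phi$ uses the data of all players, and we do not claim that it can be carried out efficiently or in a distributed way. We also do not claim that $F$ alone is monotone.

## 4 A multiscale construction

This section proves Theorem 2, whose hypotheses are assumed throughout. Let $E_k$ be the set of points $x\in\Omega$ for which $k$ is the least index with $G(x)=G_k(x)$. These sets partition $\Omega$. The letter $C$ denotes absolute constants, which may change from line to line.

We approximate $G$ at all dyadic scales by sampling it at suitable points. Two consecutive approximations differ by a gradient plus a map with Lipschitz constant $CnL$. These maps telescope over any range of scales in which the samples come from a single branch. A random priority order on the branches makes the expected number of other scales at most $4\log m$ at each point.

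### 4.1 Integrals along segments

For $a,b\in\Omega$ and $d\triangleq b-a$, set

$$
\gamma(t)\triangleq d^TG(a+td),\qquad I(a,b)\triangleq\int_0^1\gamma(t)\,dt .
$$

The integral exists because $\gamma(t)-\sigma t\|d\|^2$ is nondecreasing. Clearly $I(b,a)=-I(a,b)$.

We use the following known facts. A monotone map on an open set is differentiable almost everywhere and locally of bounded variation, and its distributional Jacobian is a measure with positive semidefinite, not necessarily symmetric, values [2]. The absolutely continuous part of this measure has the pointwise Jacobian as its density [3, Theorem 3.83]. The singular part has a density of rank one with respect to its total variation [1].

**Lemma 1**

(a) *$G$ is $(-L)$-monotone.*

(b) *If $a,b$ belong to the same set $E_k$, then $|I(a,b)-G(a)^T(b-a)|\le2L\|b-a\|^2$.*

(c) *For all $a,b,c\in\Omega$, we have $|I(a,b)+I(b,c)+I(c,a)|\le L\|b-a\|\,\|c-a\|$.*

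*Proof* (a) The function $\gamma$ is the sum of a nondecreasing function and a linear one. It is therefore differentiable almost everywhere, and $\gamma(1)-\gamma(0)\ge\int_0^1\gamma'$. Each set $\{t: a+td\in E_k\}$ has at most countably many isolated points. At its other points, $|\gamma'|\le L\|d\|^2$ whenever the derivative exists. Hence $\gamma(1)-\gamma(0)\ge-L\|d\|^2$.

(b) By (a), for $t\in[0,1]$,

$$
\gamma(0)-L\|d\|^2\le\gamma(t)\le\gamma(1)+L\|d\|^2\le\gamma(0)+2L\|d\|^2 .
$$

The last inequality uses $a,b\in E_k$. Integration gives the claim.

(c) Apply the facts above to the monotone map $M(x)\triangleq G(x)+Lx$. If a rank-one matrix $uv^T$ has a nonnegative quadratic form, then $u$ and $v$ are parallel, so the matrix is symmetric. Thus the singular part of the distributional Jacobian of $G$ is symmetric. Moreover $JG=JG_k$ almost everywhere on $E_k$.

It follows that the mollifications $G^\delta$ of $G$ satisfy $\|JG^\delta-(JG^\delta)^T\|\le2L$ on the triangle with vertices $a,b,c$, for small $\delta>0$. Stokes' theorem gives (c) for $G^\delta$.

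The integral of $G^\delta$ along $[a,b]$ is an average of the numbers $I(a+z,b+z)$ with $\|z\|\le\delta$. It remains to show that these tend to $I(a,b)$ as $z\to0$. Let $x=a+td$ and let $\tau>0$ be small. Monotonicity gives

$$
(\pm\tau d-z)^T\big(M(x\pm\tau d)-M(x+z)\big)\ge0 .
$$

Since $M$ is locally bounded, all limit points of $d^TM(x+z)$ as $z\to0$ lie between $d^TM(x-\tau d)$ and $d^TM(x+\tau d)$. Letting $\tau\downarrow0$, we obtain $d^TG(x+z)\to\gamma(t)$ at every continuity point $t$ of $\gamma$. Dominated convergence completes the proof. □

### 4.2 Removing a gradient

The next proposition is the main step. It borrows two devices. Formula (6) is a variant of Whitney's passage from cochains to differential forms [23]. The random order, and the telescoping of the associated probabilities, come from metric partitioning [10,14]; Lee and Naor [15] used such partitions to extend Lipschitz functions.

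**Proposition 2** *There is an absolute constant $C_1\ge2$ such that, with $K_1\triangleq C_1nL\log(2m)$,*

$$
G=F^0+\nabla\psi\qquad\text{almost everywhere in }\Omega
$$

*for some $K_1$-Lipschitz map $F^0$ and some locally Lipschitz function $\psi$.*

*Proof* Until the last paragraph we assume that $\Omega$ is bounded. Then $G$ is bounded.

*Step 1: partitions of unity.* Choose $r_0$ with $\Omega\subseteq(-r_0/4,r_0/4)^n$, and set $r_s\triangleq2^{-s}r_0$. Let $\mathcal Q_s$ be the finite family of the cubes $Q=r_s(z+(-1,1)^n)$, $z\in\mathbb Z^n$, that meet $\Omega$.

Fix $\eta\in C^\infty(\mathbb R)$, supported in $[-3/4,3/4]$, with $\sum_{z\in\mathbb Z}\eta(t-z)^2=1$. Put

$$
\chi_Q(x)\triangleq\prod_{l=1}^n\eta(x_l/r_s-z_l)^2 .
$$

Then $\sum_{Q\in\mathcal Q_s}\chi_Q=1$ on $\Omega$. For unit vectors $u,w$, the directional derivatives satisfy

$$
\sum_{Q\in\mathcal Q_s}|\partial_u\chi_Q|\le\frac C{r_s},\qquad
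\sum_{Q\in\mathcal Q_s}|\partial_u\partial_w\chi_Q|\le\frac C{r_s^2}. \tag{4}
$$

To see that $C$ does not depend on $n$, take $r_s=1$ and consider the unit vector $e(t)\triangleq(\eta(t-z))_{z\in\mathbb Z}$ of $\ell^2$. The $\chi_Q(x)$ are squares of distinct coordinates of $\mathbf e(x)\triangleq e(x_1)\otimes\dots\otimes e(x_n)$. Since $e'\perp e$, the vectors $\partial_l\mathbf e$ are mutually orthogonal, and so are the vectors $\partial_l\partial_{l'}\mathbf e$ with $l<l'$. These vectors and the $\partial_l^2\mathbf e$ have norm at most $C$. Using also $\sum_l|u_lw_l|\le1$, we get $\|\partial_u\mathbf e\|\le C$ and $\|\partial_u\partial_w\mathbf e\|\le C$. The Cauchy–Schwarz inequality now gives (4).

Call $Q$ *active at* $\bar x\in\Omega$ if $\bar x\in\operatorname{supp}\chi_Q$. Only active cubes contribute to values and derivatives at $\bar x$. We record a consequence of (4) and the product rule. Let each of $Q$ and $R$ range over $\mathcal Q_s$ or $\mathcal Q_{s+1}$. Let $c_{QR}$ be affine functions such that $|c_{QR}(\bar x)|\le\alpha r_s^2$ and $\|\nabla c_{QR}\|\le\alpha r_s$ whenever $Q$ and $R$ are active at $\bar x$. If $W$ is either $\sum c_{QR}\chi_Q\nabla\chi_R$ or $\nabla\sum c_{QR}\chi_Q\chi_R$, then

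$$
\|W(\bar x)\|\le C\alpha r_s,\qquad\|JW(\bar x)\|\le C\alpha . \tag{5}
$$

*Step 2: the approximations.* Fix an ordering of $\{1,\dots,m\}$. The *label* $k(Q)$ of a cube is the first index $k$, in this ordering, such that $E_k$ meets $Q$. Choose a point $p_Q\in E_{k(Q)}\cap Q$ and define the affine functions

$$
\ell_Q(x)\triangleq G(p_Q)^T(x-p_Q),\qquad \tau_{QR}\triangleq I(p_Q,p_R)+\ell_R-\ell_Q .
$$

On $\Omega$ set

$$
A_s\triangleq\sum_{Q\in\mathcal Q_s}\chi_Q\,G(p_Q)+\sum_{Q,R\in\mathcal Q_s}\tau_{QR}\,\chi_Q\nabla\chi_R, \tag{6}
$$

$$
H_s\triangleq\sum_{Q\in\mathcal Q_s,\ R\in\mathcal Q_{s+1}}\tau_{QR}\,\chi_Q\chi_R .
$$

Split $H_s=H_s^{=}+H_s^{\ne}$ according to whether $k(Q)=k(R)$ or not, and let

$$
B_s\triangleq A_{s+1}-A_s-\nabla H_s^{\ne}. \tag{7}
$$

At level $0$, one function $\chi_Q$ equals $1$ on $\Omega$ and the others vanish there. So $A_0$ is constant.

We have the identity

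$$
\tau_{QR}(x)=\big[I(p_Q,p_R)-G(p_Q)^T(p_R-p_Q)\big]+(G(p_R)-G(p_Q))^T(x-p_R). \tag{8}
$$

If $Q,R\in\mathcal Q_s\cup\mathcal Q_{s+1}$ are active at $\bar x$, then $p_Q$ and $p_R$ are within distance $2\sqrt n\,r_s$ of $\bar x$. If moreover $k(Q)=k(R)$, then (8) and Lemma 1(b) give

$$
|\tau_{QR}(\bar x)|\le CnLr_s^2,\qquad\|\nabla\tau_{QR}\|=\|G(p_R)-G(p_Q)\|\le CnLr_s . \tag{9}
$$

*Step 3: a bound for every level.* We claim that

$$
\|B_s(\bar x)\|\le CnLr_s,\qquad\|JB_s(\bar x)\|\le CnL\qquad\forall\bar x\in\Omega . \tag{10}
$$

Fix $\bar x$ and put

$$
a_Q\triangleq I(\bar x,p_Q)+\ell_Q,\qquad
\varepsilon_{QR}\triangleq I(\bar x,p_Q)+I(p_Q,p_R)+I(p_R,\bar x).
$$

Then $\tau_{QR}=a_R-a_Q+\varepsilon_{QR}$. By Lemma 1(c), the constants $\varepsilon_{QR}$ satisfy $|\varepsilon_{QR}|\le4nLr_s^2$ for active cubes of levels $s$ and $s+1$.

Let $\Pi_s\triangleq\sum_{Q\in\mathcal Q_s}\chi_Qa_Q$. Since $\sum\chi_Q=1$, $\sum\nabla\chi_Q=0$ and $\nabla a_Q=G(p_Q)$, we obtain

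$$
A_s=\nabla\Pi_s+\sum_{Q,R\in\mathcal Q_s}\varepsilon_{QR}\,\chi_Q\nabla\chi_R,
$$

$$
H_s=\Pi_{s+1}-\Pi_s+\sum_{Q\in\mathcal Q_s,\ R\in\mathcal Q_{s+1}}\varepsilon_{QR}\,\chi_Q\chi_R .
$$

In $B_s=(A_{s+1}-A_s-\nabla H_s)+\nabla H_s^{=}$ the terms with $\Pi_s$ and $\Pi_{s+1}$ cancel. There remain three sums with coefficients $\varepsilon_{QR}$, and the term $\nabla H_s^=$, whose coefficients satisfy (9). Estimate (5) applies to all four with $\alpha=CnL$. This proves (10).

*Step 4: telescoping.* Call level $s$ *pure at* $\bar x$ if all cubes of $\mathcal Q_s\cup\mathcal Q_{s+1}$ that are active at $\bar x$ have the same label. Otherwise call it *mixed*.

At a pure level $H_s^{\ne}$ vanishes near $\bar x$, so

$$
JB_s(\bar x)=JA_{s+1}(\bar x)-JA_s(\bar x).
$$

At a pure level we also have $\|JA_s(\bar x)\|\le CnL$ and $\|JA_{s+1}(\bar x)\|\le CnL$. For the second sum in (6) this follows from (5) and (9). For the first sum, subtract the constant $G(p_{Q'})$ for one active cube $Q'$, and use (4) and (9).

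Consequently, the sum of the matrices $JB_s(\bar x)$ over any finite run of consecutive pure levels has norm at most $CnL$. Let $\mu(\bar x)$ be the number of mixed levels. The pure levels form at most $\mu(\bar x)+1$ runs, and (10) applies to the mixed ones. Hence, for every $S$,

$$
\Big\|\sum_{s<S}JB_s(\bar x)\Big\|\le CnL\,(1+\mu(\bar x)). \tag{11}
$$

*Step 5: averaging.* Choose the ordering uniformly at random, and let $\mathbb E$ denote the average over the $m!$ orderings. Put

$$
O_s\triangleq\{y:\|y-\bar x\|_\infty<2r_s\},\qquad \mathcal K_s\triangleq\{k:E_k\cap O_s\ne\emptyset\}.
$$

The sets $\mathcal K_s$ are nonempty, decrease with $s$, and do not depend on the ordering.

Every active cube $Q$ of level $s$ or $s+1$ satisfies $O_{s+4}\subseteq Q\subseteq O_s$. If the first element of $\mathcal K_s$ belongs to $\mathcal K_{s+4}$, it is therefore the label of all these cubes. So level $s$ is mixed with probability at most

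$$
1-\frac{|\mathcal K_{s+4}|}{|\mathcal K_s|}\le\log|\mathcal K_s|-\log|\mathcal K_{s+4}| .
$$

Summing over $s$ gives $\mathbb E\,\mu(\bar x)\le4\log m$ for every $\bar x$. By (11) and the convexity of $\Omega$, the smooth maps

$$
\Phi_S\triangleq\mathbb E\Big[A_0+\sum_{s<S}B_s\Big]
$$

are $K_1$-Lipschitz for a suitable $C_1$. By (10) they converge uniformly to a $K_1$-Lipschitz map $F^0$.

*Step 6: the limit.* By (7),

$$
\mathbb EA_S-\Phi_S=\nabla\psi_S,\qquad\text{where }\ \psi_S\triangleq\mathbb E\sum_{s<S}H_s^{\ne}.
$$

Let $o_s(\bar x)$ be the diameter of $G(\Omega\cap O_s)$. By (8), $|\tau_{QR}(\bar x)|\le C\sqrt n\,r_s\,o_s(\bar x)$ for all active $Q,R\in\mathcal Q_s$. Then (4) and (6) give

$$
\|A_s(\bar x)-G(\bar x)\|\le C\sqrt n\,o_s(\bar x).
$$

Thus the maps $\mathbb EA_S$ are uniformly bounded. They converge to $G$ at its continuity points, hence almost everywhere. After subtracting constants, a subsequence of the equi-Lipschitz functions $\psi_S$ converges uniformly to a Lipschitz function $\psi$. By dominated convergence, $\nabla\psi=G-F^0$ in the sense of distributions, and so almost everywhere.

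If $\Omega$ is unbounded, apply the result to its intersections with larger and larger balls centered at a point $x^0\in\Omega$. By moving a constant vector from $F^0$ to $\nabla\psi$, we may assume $F^0(x^0)=0$ and $\psi(x^0)=0$ each time. The pairs $(F^0,\psi)$ are then locally equi-Lipschitz, and a locally uniform limit of a subsequence has the required properties. □

### 4.3 Recovering a finite maximum

It remains to turn $\psi$ into a maximum of $m$ smooth convex functions. Formula (13) below is a form of the smooth convex interpolation by conjugacy of Taylor, Hendrickx and Glineur [22]. What we need in addition is that the interpolants lie below $\phi$.

*Proof of Theorem 2* With the objects of Proposition 2, define on $\Omega$

$$
F(x)\triangleq F^0(x)-3K_1x,\qquad\phi(x)\triangleq\psi(x)+\tfrac32K_1\|x\|^2,\qquad V\triangleq G-F .
$$

The map $F$ is $4K_1$-Lipschitz. Since $L\le K_1$, the map $V$ is $5K_1$-Lipschitz on each $E_k$, and by Lemma 1(a) it is $K_1$-monotone on $\Omega$. Also $V=\nabla\phi$ almost everywhere.

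Fix any $x\in\Omega$. For almost every $y\in\Omega$, the equality $V=\nabla\phi$ holds at almost every point of the segment $[x,y]$. Integrating along the segment gives

$$
\phi(y)\ge\phi(x)+V(x)^T(y-x)+\frac{K_1}2\|y-x\|^2 . \tag{12}
$$

By continuity (12) holds for all $y\in\Omega$. So $\phi$ is convex and $V(x)\in\partial\phi(x)$ for every $x$.

It now suffices to find, for each nonempty $E_k$, a convex function $h_k$ with a $25K_1$-Lipschitz gradient such that $h_k\le\phi$ on $\Omega$ and $h_k=\phi$ on $E_k$. For an empty $E_k$ we repeat one of the other functions.

If $L=0$, then $V$ is constant on $E_k$. The affine functions supporting $\phi$ in (12) at the points of $E_k$ then coincide, and we take $h_k$ to be this function.

If $L>0$, let $\lambda\triangleq1/(25K_1)$ and define, for $y\in\mathbb R^n$,

$$
h_k(y)\triangleq\sup_\xi\Big\{\mathbb E\big[\phi(\xi)+V(\xi)^T(y-\xi)\big]+\frac\lambda2\operatorname{Var}V(\xi)\Big\}. \tag{13}
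$$

Here $\xi$ ranges over the random vectors with finitely many values, all in $E_k$, and $\operatorname{Var}Z\triangleq\mathbb E\|Z-\mathbb EZ\|^2$. If $\xi'$ is an independent copy of $\xi$, then

$$
\operatorname{Var}V(\xi)=\tfrac12\mathbb E\|V(\xi)-V(\xi')\|^2\le25K_1^2\operatorname{Var}\xi\le25K_1^2\,\mathbb E\|y-\xi\|^2 .
$$

Together with (12), this gives $h_k\le\phi$ on $\Omega$. The choice $\xi\equiv y$ gives equality on $E_k$.

Finally, $h_k$ is the Fenchel conjugate of $\zeta+\frac\lambda2\|\bullet\|^2$, where

$$
\zeta(w)\triangleq\inf\Big\{\mathbb E\Big[V(\xi)^T\xi-\phi(\xi)-\frac\lambda2\|V(\xi)\|^2\Big]:\ \mathbb EV(\xi)=w\Big\}.
$$

The function $\zeta$ is convex, because distributions can be mixed. It is proper, because $E_k\ne\emptyset$ and $h_k<\infty$ on $\Omega$. The conjugate of a proper $\lambda$-strongly convex function is finite and convex, and has a $1/\lambda$-Lipschitz gradient [19, Proposition 12.60]. The theorem follows with $C_0\triangleq25C_1$. □

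## 5 A lower bound

For $L=0$ the number of pieces plays no role in the constant. One might therefore hope to remove the factor $\log(2m)$ in general. This is impossible, even when only one player has a nonsmooth objective.

The obstruction is the failure of Lipschitz solvability for the curl equation with bounded data [16,17]. The pattern used below is a dual form of the staircase laminates of Conti, Faraco and Maggi [12]. The point is to realize it in a strongly monotone game with a controlled number of pieces.

**Theorem 3** *Let $q\ge4$ be even and let $m=q^q$. There is a $\frac12$-monotone two-player game on $\Omega=(0,1)^2$, with $m_1=1$, $m_2=m$ and $C^\infty$ pieces, that satisfies Assumption 1 with $L=2$ and for which every common term has constant*

$$
\Lambda\ \ge\ \frac q{10}\ \ge\ \frac1{10}\,\frac{\log m}{\log\log m}.
$$

*Proof* Let $U_0\triangleq\Omega$. For $s=1,\dots,q$, define

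$$
U_s\triangleq\begin{cases}\{x\in U_{s-1}:\lfloor q^sx_1\rfloor\text{ is even}\}&\text{if $s$ is odd,}\\ \{x\in U_{s-1}:\lfloor q^sx_2\rfloor\text{ is even}\}&\text{if $s$ is even.}\end{cases}
$$

Each $U_s$ has half the area of $U_{s-1}$. Let $\omega^0$ equal $(-1)^s$ on $U_{s-1}\setminus U_s$, and $-1/3$ on $U_q$. By backward induction, the mean of $\omega^0$ over $U_s$ is $(-1)^{s+1}/3$.

On each of the $m$ strips $(k-1)/m\le x_2<k/m$, the function $\omega^0$ depends only on $x_1$. On the $k$th strip, approximate it in $L^1$ by a $C^\infty$ function $\omega_k(x_1)$ with $|\omega_k|\le1$. Call the resulting function $\omega$, and let $w_s$ be its mean over $U_s$. We take the approximation so close that $|w_s-(-1)^{s+1}/3|\le1/30$ for $s=0,\dots,q$. Then

$$
(-1)^{s+1}(w_s-w_{s-1})\ge\tfrac35,\qquad s=1,\dots,q. \tag{14}
$$

Put $b_k(x_1)\triangleq2k+\int_0^{x_1}\omega_k$, and let $b(x)\triangleq b_k(x_1)$ on the $k$th strip. The function $b$ is $1$-Lipschitz in $x_1$ and nondecreasing in $x_2$. Consider the objectives

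$$
\theta_1(x)\triangleq\tfrac12x_1^2,\qquad\theta_2(x)\triangleq\tfrac12x_2^2+\int_0^{x_2}b(x_1,t)\,dt .
$$

The integral is convex and piecewise affine in $x_2$. Hence $\theta_2$ is the maximum of the $m$ smooth functions

$$
g_{2k}(x)\triangleq\tfrac12x_2^2+\frac1m\sum_{l=1}^kb_l(x_1)+b_k(x_1)\Big(x_2-\frac km\Big).
$$

The maps (2) are $(x_1,\,x_2+b_k(x_1))$, which are $2$-Lipschitz. Inside the strips, $\Theta(x)=(x_1,\,x_2+b(x))$. For two such points and $d=x-y$,

$$
(\Theta(x)-\Theta(y))^Td\ge\|d\|^2-|d_1||d_2|\ge\tfrac12\|d\|^2 .
$$

So the game is $\frac12$-monotone.

Let $\phi$ be a common term with constant $\Lambda$, and extend $F$ continuously to the closed square. Taking the distributional curl of $\Theta=F+\nabla\phi$ gives

$$
\partial_1F_2-\partial_2F_1=\omega\qquad\text{almost everywhere.}
$$

Let $u_s$ and $v_s$ be the means of $\partial_1F_2$ and $\partial_2F_1$ over $U_s$. Then $u_s-v_s=w_s$ and $|u_s|,|v_s|\le\Lambda$.

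Let $s$ be odd. Up to null sets, $U_s$ is a disjoint union of rectangles of width $q^{-s}$ and height $q^{1-s}$, and $U_{s-1}\setminus U_s$ is its horizontal translate by $q^{-s}$. The mean of $\partial_2F_1$ over a rectangle is the difference of the means of $F_1$ on its top and bottom sides, divided by its height. The translation changes this by at most $2\Lambda/q$. Since $v_{s-1}$ is the average of the means over $U_s$ and its translate, $|v_s-v_{s-1}|\le\Lambda/q$.

For even $s$, the same argument with the variables exchanged gives $|u_s-u_{s-1}|\le\Lambda/q$.

Write $u+v=2v+w$ at the odd steps and $u+v=2u-w$ at the even steps. In both cases (14) yields

$$
(u_s+v_s)-(u_{s-1}+v_{s-1})\ge\frac35-\frac{2\Lambda}q .
$$

Summing over $s=1,\dots,q$ gives $4\Lambda\ge3q/5-2\Lambda$, that is, $\Lambda\ge q/10$. Finally, $\log m=q\log q$ and $\log\log m\ge\log q$. □

## 6 Conclusions

For finite minmax games whose pieces have Lipschitz partial gradients, having a common nonsmooth term is equivalent to being monotone after a proximal regularization. The term can always be taken to be a finite maximum of smooth convex functions. Within this class, a game whose kinks cannot be collected into a common term stays nonmonotone under every proximal regularization, so its solution must rest on some other property.

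For $n=2$, the worst-case constant of the rewriting lies between constant multiples of $L\log m/\log\log m$ and $L\log m$ as $m$ grows. We have not closed this gap, and we do not know whether the factor $n$ in the upper bound is needed. Whether the players can compute a common term efficiently from their private data also remains open.
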